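# Permanent Bounds on the Minimum Distance of Protograph LDPC Codes Beyond Commuting Expansions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Butler and Siegel bounded the minimum distance of a punctured quasi-cyclic LDPC code by a sum of permanents taken from its protomatrix. Their proof needs the expansion to be made of commuting matrices. We extend the bound to every expansion whose permutations generate a solvable group of derived length at most ℓ, assuming, as they do, that puncturing preserves the dimension. The case ℓ = 1 gives their theorem. If the protograph has more variable nodes than check nodes, the bound is finite for each ℓ. Thus a fixed number of cyclic expansion steps, or an expansion by affine permutations, has bounded distance however large the expansion factors are. The bound is at most a tower of ℓ exponentials. For unpunctured protographs with variable degrees at least two and no cycle on the degree-two nodes, and for the punctured AR4JA family, we show that this height is correct up to an additive constant. Finally, using a theorem of Bartholdi, we show that a class of finite groups forces bounded distance on every protograph of positive design rate exactly when it is uniformly amenable.**

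## I. Introduction

Expanding a protograph with circulants gives a quasi-cyclic (QC) LDPC code whose minimum distance cannot keep growing with the block length. MacKay and Davey [3] proved the bound $(J+1)!$ for a $J\times L$ array of commuting permutation matrices with $L>J$. Smarandache and Vontobel [4] gave a bound by permanents for general protomatrices. Butler and Siegel [1, Theorem 2], [2] allowed puncturing and tightened that bound by removing rows. The permanent construction works over any abelian group (see, e.g., [6]), and Kasai [5] recently showed that $(J+1)!$ is attained for all $2\le J<L$.

Designers avoid these bounds by giving up commutativity. The AR4JA codes studied in [1] are expanded in two cyclic steps. Other options are pre-lifting [7], repeated cyclic expansion [8], affine permutations [9] and metacyclic groups [10]. When the last step is cyclic, the bound of [1] can be applied to the last intermediate protomatrix, as in [1] and [7]. The resulting number depends on the earlier steps, so it does not say whether enlarging those steps can raise the distance indefinitely.

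We show that it cannot, provided there is a fixed number of steps and all are cyclic. Theorem 1 replaces the circulant hypothesis of [1, Theorem 2] by solvability, and its bound depends only on the original protomatrix, the punctured columns and the derived length. Theorem 2 gives lower bounds of the same tower form under the degree conditions stated in the abstract. It also shows that, without puncturing, no solvable group of derived length ℓ does better than the best ℓ cyclic steps. Theorem 3 identifies the classes of groups for which length-independent bounds exist at all. These are statements about growth. For ℓ ≥ 2 our explicit constants are far larger than the distances of practical codes.

The closest result we know for solvable groups is due to Kaufman and Wigderson [11], who exclude asymptotically good LDPC codes with a transitive solvable symmetry group of bounded derived length. In the protograph setting we obtain a constant bound. Our count of variables against checks is the Følner argument of Tamari [12], which also underlies the non-expansion results of [21]. A count of this kind gives constant distance for abelian lifts of quantum codes in [13]. In the other direction, Panteleev and Kalachev [14] showed that one cyclic step can give a distance exponential in the size of a suitable base graph. Towers of exponentials occur in Erschler's work on Følner functions of iterated wreath products [15].

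## II. Protographs & AR4JA

A *protograph* $G=(V,C,E)$ is a bipartite graph of variable nodes and check nodes, with parallel edges allowed. Its *protomatrix* $\mathbf A$ counts the edges between each check and each variable. The protograph that defines a code is finite, with $J$ checks and $L$ variables. The proofs also use infinite protographs of bounded degree.

We identify a binary word with its support. A *codeword* is then a finite set of variable nodes that is joined to every check by an even number of edges. For a finite $S\subseteq V$, let $\mathcal N(S)$ be its set of neighbors, and let $\langle S\rangle$ be the subgraph formed by $S$, $\mathcal N(S)$ and all edges at $S$. We call $S$ *connected* if $\langle S\rangle$ is connected, and *deficient* if $|\mathcal N(S)|<|S|$. Each component of a codeword is a codeword.

The rate-1/2 AR4JA protomatrix [17] is

$$\mathbf A=\begin{bmatrix}0&0&1&0&2\\1&1&0&1&3\\1&2&0&2&1\end{bmatrix},\tag{1}$$

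with the last column punctured. The higher rates add pairs of transmitted columns $(0,3,1)^T$ and $(0,1,3)^T$.

Logarithms are to base 2. We write $\exp_0(x)=x$ and $\exp_{n+1}(x)=2^{\exp_n(x)}$.

## III. Solvable Expansion

An *expansion* of $G$ is specified by a nonempty set $\Omega$ and a permutation $\pi_e$ of $\Omega$ for each edge $e$. Its nodes are the pairs $(u,\omega)$ with $u\in V\cup C$ and $\omega\in\Omega$. If $e$ joins variable $i$ to check $j$, then the edge $(e,\omega)$ joins $(i,\omega)$ to $(j,\pi_e\omega)$. The *group* of the expansion is the group generated by the $\pi_e$.

A *covering* is a map of protographs that sends variables to variables and checks to checks, and is bijective on the edges at each node. An expansion covers $G$, and the image in $G$ of a node or edge is its *type*. A type-preserving graph map between two coverings of $G$ is itself a covering.

A finite expansion defines a binary code $\mathcal C$. Deleting the variables whose types lie in $\mathcal P\subset V$ gives the punctured code $\mathcal C'$. Puncturing *preserves the dimension* if every nonempty codeword contains a transmitted node.

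An expansion is *cyclic* if $\Omega=\mathbb Z_N$ and every $\pi_e$ is a shift. An *ℓ-step cyclic expansion* repeats this operation ℓ times, with arbitrary factors $N_1,\dots,N_\ell$. Its permutations have the form

$$(\omega_1,\dots,\omega_\ell)\mapsto\bigl(\omega_1+a_1,\ \omega_2+a_2(\omega_1),\ \dots,\ \omega_\ell+a_\ell(\omega_1,\dots,\omega_{\ell-1})\bigr).$$

A group has *derived length at most ℓ* if taking the commutator subgroup ℓ times leaves only the identity. The permutations above form such a group, since its $n$th derived subgroup fixes the first $n$ coordinates. Metacyclic groups, and the group of affine permutations $\omega\mapsto a\omega+b$ of $\mathbb Z_N$, have derived length at most 2.

The *free abelian expansion* $\widetilde G$ takes $\Omega$ to be the finitely supported integer vectors $m=(m_e)_{e\in E}$, with $\pi_e m=m+\mathbf 1_e$. Here $\mathbf 1_e$ is a unit vector. We iterate this construction:

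$$G_0=G,\qquad G_{n+1}=\widetilde{G_n}.$$

Let $\mathbf A^{(n)}$ be the protomatrix of $G_n$. It is infinite for $n\ge1$, but it is determined by $\mathbf A$ alone.

A closed walk in $G$ lifts to a closed walk in $\widetilde G$ exactly when it crosses every edge equally often in the two directions. Equivalently, its class lies in the commutator subgroup of the fundamental group. By induction, every closed walk in $G_\ell$ projects into the ℓth derived subgroup of the fundamental group of $G$.

## IV. Solvable Expansion Min. Distance Bounds

We construct codewords in $G_\ell$ and then move them to the given expansion. Projecting a codeword directly could cancel all of its nodes. The first lemma avoids this by passing through two-fold coverings, which are known not to decrease the distance [4], [18].

**Lemma 1.** *Let $D$ be an expansion of a finite protograph $G$ whose group has derived length at most ℓ. For every nonempty codeword $X$ of $G_\ell$, there is a nonempty codeword of $D$ that has at most as many nodes of each type as $X$.*

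*Proof:* Following a closed walk of $G$ induces a permutation of $\Omega$ that lies in the group of $D$, and concatenation of walks composes these permutations. Walks in the ℓth derived subgroup of the fundamental group therefore induce the identity. The lifting criterion for coverings, applied to each component of $G_\ell$, gives a type-preserving covering $f:G_\ell\to D$.

Let $q$ be a power of two. Define finite graphs $G_{n,q}$ in the same way as $G_n$, with $\mathbb Z_q$ in place of $\mathbb Z$. Starting from the identity $g_0$, define coverings $g_n:G_n\to G_{n,q}$ by

$$g_{n+1}(u,m)=\Bigl(g_n(u),\ \sum_e m_e\mathbf 1_{g_n(e)}\bmod q\Bigr),$$

where $u$ is a node or an edge of $G_n$. On any fixed finite set of nodes and edges, $g_n$ is injective for all large $q$. Indeed, $g_{n+1}$ is injective on a finite set of pairs $(u,m)$ once $q>2\max|m_e|$ and $g_n$ is injective on all the $u$ and all the edges in the supports of the $m$. Fix $q$ so that $g_\ell$ is injective on $X$.

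Let $F$ be the graph whose nodes and edges are the pairs of equal type from $D$ and $G_{\ell,q}$. A finite abelian 2-group has a chain of subgroups with successive indices 2. Hence $G_{\ell,q}\to G$ is a composition of two-fold coverings, and so is $F\to D$.

For a covering $\varphi$ and a codeword $Y$, let $\varphi_*Y$ be the set of nodes with an odd number of preimages in $Y$. This is a codeword: modulo 2, the number of its edges to a check $j$ equals the number of edges from $Y$ to $\varphi^{-1}(j)$. The covering $(f,g_\ell):G_\ell\to F$ is injective on $X$, so it carries $X$ to a nonempty codeword of $F$.

Finally, let $\varphi$ be two-fold and let $Y$ be a nonempty codeword. If $\varphi_*Y$ is empty, then $Y=\varphi^{-1}(\varphi(Y))$, and so $\varphi(Y)$ is a codeword. In either case $\varphi(Y)$ contains a nonempty codeword. Applying this along the chain from $F$ to $D$ proves the lemma. ■

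The next lemma is the construction of [3], [4], written in terms of matchings. We use $\mathbf A_{T,S}$ for the submatrix with rows $T$ and columns $S$.

**Lemma 2.** *Let $G$ be a possibly infinite protograph, and let $S$ be a finite set of variables with $|\mathcal N(S)|=|S|-1$. Then $\widetilde G$ has a codeword with exactly $\operatorname{perm}(\mathbf A_{\mathcal N(S),S\setminus i})$ nodes above each $i\in S$ and no other nodes.*

*Proof:* Let $X$ consist of the nodes $(i,\mathbf 1_M)$, where $i\in S$ and $\mathbf 1_M$ is the indicator vector of a perfect matching $M$ between $\mathcal N(S)$ and $S\setminus i$. The permanents count these matchings.

An edge $e$ from $i$ to $j$ joins $(i,\mathbf 1_M)$ to the check $(j,\mathbf 1_M+\mathbf 1_e)$. Let $e'$ be the edge of $M$ at $j$, let $i'$ be its variable, and put $M'=M-e'+e$. Then $(i',\mathbf 1_{M'})\in X$ is joined to the same check by a lift of $e'$. This exchange is an involution without fixed points on the edges from $X$ to that check, so their number is even. ■

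To use Lemma 2 in $G_{\ell-1}$, we need deficient sets to persist under free abelian expansion.

**Lemma 3.** *Suppose a possibly infinite protograph $G$ has a deficient set with $v$ nodes, $u$ neighbors and $\eta\ge1$ incident edges. For every integer $h\ge u\eta/(v-u)$, the graph $\widetilde G$ has a deficient set with $\eta\binom{h+\eta-1}{\eta-1}$ incident edges.*

*Proof:* Take all nodes $(i,m)$ with $i$ in the given set and with $m$ nonnegative, supported on the $\eta$ edges and of sum $h$. There are $v\binom{h+\eta-1}{\eta-1}$ of them. Their neighbors carry nonnegative vectors of sum $h+1$ on the same edges, so there are at most $u\binom{h+\eta}{\eta-1}$ neighbors. The ratio of the second count to the first is

$$\frac{u(h+\eta)}{v(h+1)}\le\frac{h}{h+1}<1.\qquad■$$

As in [1], $\min^*$ denotes the least positive value, or $+\infty$ if there is none. Define

$$B_\ell(\mathbf A,\mathcal P)=\mathop{\min{}^*}_{\substack{S\subseteq V(G_{\ell-1})\text{ finite}\\|\mathcal N(S)|=|S|-1}}\ \sum_{i\in S\setminus\mathcal P}\operatorname{perm}\Bigl(\mathbf A^{(\ell-1)}_{\mathcal N(S),\,S\setminus i}\Bigr),\tag{2}$$

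where $S\setminus\mathcal P$ denotes the nodes of $S$ whose types are transmitted.

**Theorem 1.** *Let $\mathcal C'$ be obtained from a finite expansion of the protomatrix $\mathbf A$ by puncturing the types in $\mathcal P$. Assume that the group of the expansion has derived length at most $\ell$, where $\ell\ge1$, and that puncturing preserves the dimension. Then*

$$d_{\min}(\mathcal C')\le B_\ell(\mathbf A,\mathcal P).\tag{3}$$

*If, in addition, $\mathbf A$ has no zero column and has a deficient set with $\eta$ incident edges, then*

$$B_\ell(\mathbf A,\mathcal P)\le\exp_\ell(4\eta\log\eta).\tag{4}$$

*When $L>J$, one may take $\eta=|E|$.*

*Proof:* Take a set $S$ that gives a positive sum in (2). Lemma 2, applied to $G_{\ell-1}$, gives a nonempty codeword of $G_\ell$ whose transmitted weight is that sum. Lemma 1 gives a nonempty codeword of the expansion with no greater transmitted weight. That weight is positive because the dimension is preserved. This proves (3).

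For (4), a deficient set without isolated nodes has $1\le u<v\le\eta$. We may therefore take $h=\eta(\eta-1)$ in Lemma 3, and the binomial coefficient is at most $(\eta^2)^{\eta-1}$. We obtain deficient sets in $G_n$ with $\eta_n\ge2$ edges, where $\eta_0=\eta$ and $\eta_{n+1}\le\eta_n^{2\eta_n-1}$. With $\psi(x)=4x\log x$,

$$\psi(\eta_{n+1})\le8\eta_n^{2\eta_n}\log\eta_n\le\eta_n^{4\eta_n}=2^{\psi(\eta_n)}.\tag{5}$$

Thus $\eta_{\ell-1}\le\exp_{\ell-1}(\psi(\eta))$.

Choose a minimal deficient subset $S$ of the set found in $G_{\ell-1}$. Minimality gives $|\mathcal N(S)|=|S|-1$, and Hall's theorem shows that the permanent for every $i\in S$ is positive. If all of $S$ were punctured, Lemmas 1 and 2 would give a nonempty codeword with no transmitted node. Hence the sum in (2) for $S$ is positive. It counts distinct subsets of the edges at $S$, so it is at most $2^{\eta_{\ell-1}}$. ■

For ℓ = 1, (2) is the bound of [1, Theorem 2]. There, rows that vanish on $S$ are removed until $|S|-1$ remain, and the permanents are all zero unless the remaining rows are exactly $\mathcal N(S)$.

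A small sharpening is available even for QC codes. Suppose that $Q\subseteq\mathcal P$ has $|\mathcal N(Q)|=|Q|$. The corresponding square block of the expanded parity-check matrix is injective, because the dimension is preserved, and so it is invertible. Every solution of the other checks then extends uniquely to the variables above $Q$. We may therefore delete $Q$ and $\mathcal N(Q)$ before applying (3). For

$$\mathbf A=\begin{bmatrix}a&1&1\\0&1&1\end{bmatrix},\qquad a\text{ odd},$$

with the first column punctured, this lowers the bound of [1] from $2a$ to 2.

## V. Lower Bounds of the Same Form

We now show that, for suitable protographs, each further cyclic step can exponentiate the distance. There is no puncturing in this section.

First we pass from infinite graphs to finite ones. A *copy* of a set $X$ is a set $X'$ with a type-preserving isomorphism $\langle X\rangle\to\langle X'\rangle$. The choice of shifts below is the one used by Kasai [5] for a single step.

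**Lemma 4.** *For every finite protograph $G$ and all integers $r,\ell\ge1$, there is an ℓ-step cyclic expansion in which every connected set of at most $r$ variables has a copy in $G_\ell$.*

*Proof:* Let ℓ = 1 and $b=2r+1$. Number the edges from 0, give edge $k$ the shift $b^k$, and take $N=b^{|E|}$. The map $(u,m)\mapsto(u,\sum_k m_kb^k)$ is a covering from $\widetilde G$ to this expansion.

If $|X|\le r$, a cycle in $\langle X\rangle$ has at most $2r$ edges. Its signed edge counts satisfy $|z_k|<b$ and $\sum_k z_kb^k\equiv0\pmod N$. The first nonzero $z_k$ would have to be divisible by $b$, so all the $z_k$ vanish. Every cycle of $\langle X\rangle$ therefore lifts to $\widetilde G$, and hence so does $\langle X\rangle$.

Given a suitable $n$-step expansion $D$, apply the one-step case to $D$. A connected set of at most $r$ variables in the result has a copy $X'$ in $\widetilde D$. The image $S$ of $X'$ in $D$ is connected and has at most $r$ nodes, so it has a copy $S'$ in $G_n$. The coordinates of edges outside $\langle S\rangle$ are constant on $\langle X'\rangle$. Discarding them, and transferring the other coordinates to $\langle S'\rangle$, gives a copy in $G_{n+1}$. ■

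Give the variables of $G$ real weights $\lambda_i\ge1$, inherited by all coverings. Let $R\subseteq C$, and let $X$ be a finite set of variables in $G$ or in a covering of $G$. Its *surplus* is

$$\sigma_R(X)=\#\{\text{neighbors of }X\text{ not above }R\}-\sum_{x\in X}\lambda_x,$$

and we write $\sigma=\sigma_\varnothing$. The surplus is submodular and is additive over components.

Let $S_t$ be the set of variables of $G$ with at least $t$ nodes of $X$ above them. If $i$ is adjacent to $j$, then $X$ has at least as many neighbors above $j$ as it has nodes above $i$, because the lifts of one edge form a matching. Hence

$$\sigma_R(X)\ge\sum_{t\ge1}\sigma_R(S_t).\tag{6}$$

We call a graph *$s$-expanding* for $\lambda$ if $\sigma(S)\ge1$ whenever $1\le|S|\le s$. By (6), coverings inherit this property.

The next lemma is the main step. Its control of deleted checks is modeled on the closure arguments used for expanders in proof complexity [19].

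**Lemma 5.** *Let $G$ be finite with all degrees at most $\Delta$, and let $\Delta,K\ge2$ be integers. Suppose that*

$$\sigma(S)\ge\max\{1,\,2|S|/K\}\quad\text{whenever }1\le|S|\le s.\tag{7}$$

*Put $k=\lfloor s/\Delta^{4K}\rfloor$. Then every nonempty codeword of $\widetilde G$, and every finite set of variables of $\widetilde G$ with $\sigma<0$, has at least $2^k$ nodes.*

*Proof:* We may assume $k\ge1$. Call $R\subseteq C$ *safe* if $\sigma_R(S)\ge0$ for all $S\subseteq V$ with $|S|\le s$. The empty set is safe. Call a nonempty finite set $X$ of variables of $\widetilde G$ *$R$-bad* if $\sigma_R(X)<0$, or if $X$ satisfies every check that is not above $R$.

*Step 1: If $R$ is safe, the image $S$ in $G$ of an $R$-bad set $X$ has more than $s$ nodes.*

Suppose $|S|\le s$. Then (6) gives $\sigma_R(X)\ge0$, so $X$ satisfies all checks not above $R$. Form the matrix with rows $C\setminus R$ and columns $S$ whose $(j,i)$ entry is the sum of indeterminates $x_e$ over the edges from $i$ to $j$. The polynomials $c_i=\sum_{(i,m)\in X}x^m$ form a nonzero kernel vector of this matrix over the domain $\mathbb F_2[x_e^{\pm1}:e\in E]$.

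On the other hand, $R$ is safe and $\lambda\ge1$, so Hall's theorem matches $S$ into $C\setminus R$. Distinct matchings give distinct monomials, so the matrix has a nonzero minor of order $|S|$. This is a contradiction.

*Step 2: If $R$ is safe and $r=|R|<k$, then $R\cup\{j\}$ is unsafe for at most $r\Delta^{3K}$ checks $j$.*

Call a nonempty connected $S\subseteq V$ *critical* if $|S|\le s$ and $\sigma_R(S)<1$. If $R\cup\{j\}$ is unsafe, some connected set witnesses this, and that set is critical and adjacent to $j$. By (7), every critical set has a neighbor in $R$ and has fewer than $K(r+1)/2$ nodes.

Start with $U=\varnothing$. While some critical $S$ has at least $K$ nodes outside $U$, replace $U$ by $U'=U\cup S$. We claim that $\sigma_R(U)\le|U|/K$ and $|U|\le Kr$ throughout. Submodularity and safety give

$$\sigma_R(U')\le\sigma_R(U)+\sigma_R(S)-\sigma_R(U\cap S)\le|U|/K+1\le|U'|/K.$$

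Also $|U'|\le2Kk\le s$, so (7) gives $\sigma_R(U')\ge2|U'|/K-r$. The two inequalities imply $|U'|\le Kr$, as claimed.

When the process stops, each critical set is connected, is adjacent to $R$, and has fewer than $K$ nodes outside $U$. All its neighbors are therefore within distance $2K-1$ of $U\cup R$. The number of nodes within that distance is at most $(K+1)r\Delta^{2K}\le r\Delta^{3K}$.

*Step 3: If $R$ is safe and $|R|\le k$, every $R$-bad set has at least $2^{k-|R|}$ nodes.*

We use downward induction on $|R|$. The case $|R|=k$ is trivial. Let $|R|<k$, and let $X$ be an $R$-bad set that is minimal under inclusion. By Step 1, $|X|>s>1$.

Call a check *shared* if it is not above $R$ and has two distinct neighbors in $X$. Every $x\in X$ is adjacent to a shared check, since otherwise $\{x\}$ or $X\setminus\{x\}$ would be $R$-bad. By Step 1, the shared checks lie above more than $s/\Delta$ checks of $G$. Since $s/\Delta>|R|\Delta^{3K}$, Step 2 provides a shared check $(j,m)$ for which $R'=R\cup\{j\}$ is safe.

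This check has neighbors $(i,m-\mathbf 1_e)$ and $(i',m-\mathbf 1_{e'})$ in $X$, where $e\ne e'$ are edges at $j$. Split $X$ into $X_1$ and $X_2$ according to whether the $e$-coordinate is less than $m_e$ or not. Both parts are nonempty. A check that is not above $j$ has the same $e$-coordinate as all its neighbors, so it cannot be adjacent to both parts.

If $X$ satisfies every check not above $R$, then each part satisfies every check not above $R'$. If instead $\sigma_R(X)<0$, then

$$0>\sigma_R(X)\ge\sigma_R(X_1)+\sigma_{R'}(X_2)\ge\sigma_{R'}(X_2),$$

where the last inequality uses minimality. The same holds with the parts exchanged. In both cases $X_1$ and $X_2$ are $R'$-bad, and so $|X|\ge2\cdot2^{k-|R|-1}$.

Taking $R=\varnothing$ proves the lemma. ■

**Lemma 6.** *Let $G$ be finite with all degrees at most $\Delta\ge2$. Let $\rho\ge0$ be a weight on its variables and $\kappa\ge1$ an integer such that*

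$$|S|\le\kappa\,(1+\rho(S))\tag{8}$$

*for every connected set $S$ in every covering of $G$, where $\rho(S)$ is the total weight. Suppose $G$ is $s$-expanding for $1+\rho$, with $s\ge\Delta^{128\kappa}$. Then, for every $\ell\ge1$, some ℓ-step cyclic expansion of $G$ has minimum distance at least $\exp_\ell(s^{1/4})$.*

*Proof:* Put $s_0=s$ and $s_{n+1}=2^{\sqrt{s_n}}$. Since $2^{\sqrt x}\ge x^2$ for $x\ge256$, we have $s_n\ge\Delta^{2^{n+7}\kappa}$. Starting from $D_0=G$, we construct $n$-step cyclic expansions $D_n$ that are $s_n$-expanding for $1+2^{-n}\rho$.

Given $D_n$, put $\varepsilon=2^{-n-2}$ and lower the weight from $1+4\varepsilon\rho$ to $1+3\varepsilon\rho$. A nonempty connected set $S$ with $|S|\le s_n$ now has surplus at least $1+\varepsilon\rho(S)\ge\varepsilon|S|/\kappa$. Adding over components gives (7) with $K=2^{n+3}\kappa$. Here $\Delta^{4K}\le s_n^{1/4}$, so Lemma 5 applies with $k>\sqrt{s_n}$. In $\widetilde{D_n}$, no nonempty set of at most $s_{n+1}$ variables is a codeword or has negative surplus.

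Lower the weight again, to $1+2\varepsilon\rho$. A connected set $X$ with $s_n<|X|\le s_{n+1}$ then has surplus at least $\varepsilon\rho(X)\ge\varepsilon(s_n/\kappa-1)\ge1$. Smaller nonempty sets have surplus at least 1 by (6). Hence $\widetilde{D_n}$ is $s_{n+1}$-expanding for $1+2^{-n-1}\rho$. Lemma 4 gives a cyclic expansion $D_{n+1}$ of $D_n$ with the same property and with minimum distance greater than $s_{n+1}$.

Finally, $y_n=s_n^{1/4}\ge4$ satisfies $y_{n+1}=2^{y_n^2/4}\ge2^{y_n}$. Thus $s_\ell\ge\exp_\ell(s^{1/4})$. ■

For all-ones protomatrices we can estimate the first step directly.

**Lemma 7.** *Let $G$ have the all-ones $J\times L$ protomatrix with $J\ge2$, and put $t=\lfloor J/2\rfloor$. Every nonempty finite set $X$ of variables of $\widetilde G$ satisfies*

$$|\mathcal N(X)|\ge\frac{2t^2\,|X|}{t+\log|X|}.$$

*Proof:* We may assume that $X$ is connected. Regard $m$ as a $J\times L$ matrix. In one component of $\widetilde G$, all check nodes have the same column sums and all variable nodes have the same row sums. The type of a variable is the column in which its sum is one lower than at the checks. The type of a check is the row in which its sum is one higher than at the variables. So each node of the component is determined by $m$.

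Choose $t$ disjoint pairs of rows. For pair $a$, partition $X$ into classes according to the entries of $m$ outside that pair, and let $Y_a(x)$ be the class of $x$. Different classes have disjoint neighborhoods above the pair.

Suppose that a class $Y$ has $n\le2|Y|$ neighbors above the pair. Since their column sums are fixed, these checks are determined by the first row of the pair in $m$, which is a point of $\mathbb Z^L$. The nodes of $Y$ give distinct unit edges between these $n$ points.

Any $n$ points of $\mathbb Z^L$ span at most $(n/2)\log n$ unit edges. This standard bound follows by induction: a coordinate hyperplane that splits the points into nonempty parts of sizes $n_1\le n_2$ cuts at most $n_1$ edges, and $n_1\log n_1+n_2\log n_2+2n_1\le n\log n$. Hence $n\ge2|Y|/(1+\log|Y|)$, and

$$|\mathcal N(X)|\ge\sum_{a=1}^t\sum_{x\in X}\frac2{1+\log|Y_a(x)|}.$$

For $x$ uniform in $X$, the mean of $\log|Y_a(x)|$ is the entropy of the $a$th pair of rows given all other rows. By the chain rule, these $t$ conditional entropies sum to at most $\log|X|$. Jensen's inequality for $y\mapsto2/(1+y)$ finishes the proof. ■

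Let $d_\ell(\mathbf A)$ be the largest minimum distance of an unpunctured finite expansion of $\mathbf A$ whose group has derived length at most ℓ.

**Theorem 2.** *Let $\mathbf A$ be a $J\times L$ protomatrix with $L>J$ and no zero column.*

*(a) For every $\ell\ge1$, $d_\ell(\mathbf A)$ is the least size of a nonempty codeword of $G_\ell$, and an ℓ-step cyclic expansion attains it.*

*(b) Suppose every variable has degree at least 2, and the edges at the degree-two variables contain no cycle (two parallel edges count as a cycle). Then there is an $\ell_0=\ell_0(\mathbf A)$ such that, for all $\ell>\ell_0$,*

$$\exp_{\ell-\ell_0}(2)\le d_\ell(\mathbf A)\le B_\ell(\mathbf A,\varnothing)\le\exp_\ell(4|E|\log|E|).$$

*(c) If $\mathbf A$ is all-ones and $2J\le L\le2^{J^2/640}$, then, for all $\ell\ge2$,*

$$\exp_\ell(J^2/20)\le d_\ell(\mathbf A)\le B_\ell(\mathbf A,\varnothing)\le\exp_\ell(6J^2).$$

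*Proof:* (a) The proof of Theorem 1 shows that $G_\ell$ has a nonempty codeword. Let $r$ be the least size of one. Lemma 1 gives $d_\ell(\mathbf A)\le r$. In the expansion of Lemma 4, a component of a smaller nonempty codeword would have a copy in $G_\ell$, which is impossible.

(b) The upper bounds are Theorem 1. For the lower bound, put $\rho_i=\deg(i)-2$, and let $S$ be a connected set in a covering of $G$. It has at most $\rho(S)$ nodes of degree at least 3, and these carry at most $3\rho(S)$ edges.

Split the degree-two nodes of $S$ into connected clusters. Each cluster maps locally injectively into a forest in $G$, hence injectively, and so has at most $L$ nodes. Different clusters have disjoint neighborhoods, and each shares a check with a node of higher degree unless it is all of $S$. There are thus at most $1+3\rho(S)$ clusters, and (8) holds with $\kappa=3L+1$.

A cyclic step from Lemma 4, with $r$ at least the current girth $g$, raises the girth. Indeed, a cycle of length at most $g$ in the new graph would have a copy in the free abelian expansion of the old graph. Its projection would be a closed walk of length at most $g$ without backtracking, hence a cycle. But a cycle does not lift to a closed walk in the free abelian expansion.

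Let $\Delta$ be the largest degree and put $s=\Delta^{128\kappa}$. After some number $\ell_0$ of steps, the girth exceeds $2s$. For every connected $S$ with $1\le|S|\le s$, the graph $\langle S\rangle$ is then a tree, so $|\mathcal N(S)|=1+\sum_{i\in S}(\deg(i)-1)$. This expansion is therefore $s$-expanding for $1+\rho$. Apply Lemma 6 to it for the remaining $\ell-\ell_0$ steps.

(c) The hypothesis forces $J\ge26$. For the upper bound, apply Lemma 3 with $v=2J$, $u=J$ and $h=\eta=2J^2$. It gives $\eta_1\le\eta2^{2\eta-1}$, so

$$\psi(\eta_1)\le6\eta^22^{2\eta}\le2^{3\eta}=2^{6J^2}.$$

Continuing with (5), as in Theorem 1, gives $B_\ell\le\exp_\ell(6J^2)$.

For the lower bound, put $s=2^{J^2/5}$. Since $J^2/5<t^2-t$, Lemma 7 gives $|\mathcal N(X)|>2|X|$ for $1\le|X|\le s$. By Lemma 4, some one-step cyclic expansion is $s$-expanding for the constant weight 2. Apply Lemma 6 to it with $\rho=1$, $\kappa=1$ and $\Delta=L$, noting that $s\ge L^{128}$. The remaining $\ell-1$ steps give distance at least $\exp_{\ell-1}(2^{J^2/20})=\exp_\ell(J^2/20)$. ■

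For example, with $L=2J$ and $J$ large, the best distance after one cyclic step is $(J+1)!$ by [3] and [5]. After two steps it is $2^{2^{\Theta(J^2)}}$.

## VI. Groups That Force Bounded Distance

We now ask how far the hypothesis on the group can be relaxed if only a length-independent bound is wanted. Following Keller [20], call a class $\mathcal G$ of finite groups *uniformly amenable* if, for all $k$ and $\varepsilon>0$, there is an $s$ with the following property. For every $\Gamma\in\mathcal G$ and every $T\subseteq\Gamma$ with $|T|\le k$, some $F\subseteq\Gamma$ satisfies $1\le|F|\le s$ and $|TF|\le(1+\varepsilon)|F|$.

We use the following result of Bartholdi [16, Section 2], in the binary form given by (A.1) of Kielak's appendix to that paper. If a group $\Lambda$ is not amenable, there are integers $J<L$, a finite set $W\subseteq\Lambda$ and binary $J\times L$ matrices $\alpha_w$ such that the map

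$$\phi\longmapsto\Bigl(g\mapsto\sum_{w\in W}\alpha_w\,\phi(wg)\Bigr)\tag{9}$$

is injective on finitely supported functions $\phi:\Lambda\to\mathbb F_2^L$.

**Theorem 3.** *A class $\mathcal G$ of finite groups is uniformly amenable if and only if, for every protomatrix with $L>J$, the minimum distance is bounded over all unpunctured finite expansions whose groups embed in members of $\mathcal G$.*

*Proof:* Suppose $\mathcal G$ is uniformly amenable, and let $D$ be an expansion with group $\Gamma_0\le\Gamma\in\mathcal G$. Take $T=\{\pi_e\}$, $k=|E|$ and $\varepsilon=1/(2J)$, and choose $F$ as in the definition. Multiplication by $T$ preserves each coset $\Gamma_0g$. By keeping the part of $F$ in a suitable coset and translating it, we may assume $F\subseteq\Gamma_0$.

Consider the expansion in which $\Gamma_0$ acts on itself by left multiplication. There $V\times F$ is deficient, since it has at most $J|TF|<L|F|$ neighbors. This expansion covers $D$ through $(u,g)\mapsto(u,g\omega_0)$, for any fixed $\omega_0$. By (6) with $\lambda=1$, the graph $D$ has a deficient set of at most $Ls$ nodes. The corresponding columns of the parity-check matrix are dependent, so $d_{\min}\le Ls$.

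Conversely, suppose the definition fails for some $k$ and $\varepsilon$. For each $s$, choose $\Gamma_s\in\mathcal G$ and a $k$-tuple $T_s$ for which no suitable $F$ exists. Pass to a subsequence along which each group word in $k$ letters is either eventually trivial or eventually nontrivial on $T_s$. The eventually trivial words define a group $\Lambda$ with a generating tuple $T$. A nonempty finite set with $|TF|\le(1+\varepsilon)|F|$ in $\Lambda$ would be reproduced in $\Gamma_s$ for large $s$. Hence $\Lambda$ is not amenable, by Følner's criterion.

Take the matrices in (9). Form a protograph with one edge for each nonzero entry of each $\alpha_w$, and let that edge act on $\Lambda$ by left multiplication by $w^{-1}$. Injectivity of (9) says that this infinite expansion has no nonempty codeword.

Write each $w$ as a word in $T$ and evaluate it in $\Gamma_s$ to obtain finite expansions of the same protograph. For any fixed radius and all large $s$, their balls of that radius are isomorphic to balls of the infinite expansion. A minimum-weight codeword is connected, so the minimum distances tend to infinity. ■

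## VII. Multi-Step Expansion of AR4JA

In every member of the AR4JA family, the punctured column has one edge to the third check, and each transmitted column has at most three. So each punctured node of a codeword has its own check of the third type, which must also meet a transmitted node of the codeword. At least a quarter of every codeword is therefore transmitted. In particular, puncturing preserves the dimension in every expansion.

The first, second and fourth columns of (1) form a deficient set with $\eta=8$ edges. For ℓ = 1 its permanents give $4+3+3=10$, the bound found in [1]. For every expansion of derived length at most ℓ, at every rate in the family, Theorem 1 gives

$$d_{\min}(\mathcal C')\le\exp_\ell(96).\tag{10}$$

For a lower bound, delete the degree-one variable and its check. The remaining protograph has one degree-two variable, joined to two different checks, and all its other variables have degree at least 3. Theorem 2(a) and (b) apply to it.

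Extend the resulting ℓ-step cyclic expansion to the whole protograph by choosing shifts for the deleted edges. The degree-one variables alone support no nonempty codeword, so every nonempty codeword restricts to a nonempty codeword of the smaller graph. For each rate there is thus an $\ell_0$ such that, for every $\ell>\ell_0$, some ℓ-step cyclic expansion has

$$d_{\min}(\mathcal C')\ge\tfrac14\exp_{\ell-\ell_0}(2).\tag{11}$$

The bound (10) does not lower the values 66, 58 and 56 computed in [1] for the particular first steps in the CCSDS standard. It applies to all choices of cyclic steps at once.

## VIII. Conclusion

We have extended the permanent bound for dimension-preserving punctured QC codes to all solvable expansions. For a protograph with more variables than checks, bounded derived length forces bounded distance, and uniform amenability is the exact condition under which a class of finite groups has this effect on all such protographs.

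For the protographs of Theorem 2(b) and for AR4JA, the upper and lower bounds are towers whose heights differ by a constant. The number of cyclic steps needed to reach distance $d$ is therefore $\log^*d+O(1)$, where $\log^*$ is the iterated logarithm and the constant depends on the protograph. We have not determined whether $d_\ell(\mathbf A)$ always equals $B_\ell(\mathbf A,\varnothing)$, and our constructions make no attempt to keep the expansion factors small.

## References

[1] B. K. Butler and P. H. Siegel, "On distance properties of quasi-cyclic protograph-based LDPC codes," *Proc. IEEE ISIT*, 2010, arXiv:1004.5429.

[2] B. K. Butler and P. H. Siegel, "Bounds on the minimum distance of punctured quasi-cyclic LDPC codes," *IEEE Trans. Inf. Theory*, vol. 59, no. 7, 2013.

[3] D. J. C. MacKay and M. C. Davey, "Evaluation of Gallager codes for short block length and high rate applications," in *Codes, Systems, and Graphical Models*, Springer, 2001.

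[4] R. Smarandache and P. O. Vontobel, "Quasi-cyclic LDPC codes: Influence of proto- and Tanner-graph structure on minimum Hamming distance upper bounds," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[5] K. Kasai, "CPM-LDPC codes attaining the minimum-distance bound," arXiv:2609.16836, 2026.

[6] A. Bhardwaj *et al.*, "High-rate qLDPC processors," arXiv:2607.28795, 2026.

[7] D. G. M. Mitchell, R. Smarandache, and D. J. Costello, Jr., "Quasi-cyclic LDPC codes based on pre-lifted protographs," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

[8] Y. Wang, S. C. Draper, and J. S. Yedidia, "Hierarchical and high-girth QC LDPC codes," *IEEE Trans. Inf. Theory*, vol. 59, no. 7, 2013.

[9] S. Myung, K. Yang, and D. S. Park, "A combining method of structured LDPC codes from affine permutation matrices," *Proc. IEEE ISIT*, 2006.

[10] Y. Hong, "Quantum LDPC codes with design rate 1/5 and good performance below 1000 physical qubits," arXiv:2607.27644, 2026.

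[11] T. Kaufman and A. Wigderson, "Symmetric LDPC codes and local testing," *Proc. Innovations in Computer Science*, 2010, pp. 406–421.

[12] D. Tamari, "A refined classification of semi-groups leading to generalised polynomial rings with a generalized degree concept," *Proc. ICM*, Amsterdam, 1954.

[13] "Symplectic group-algebra quantum LDPC codes beyond the CSS barrier," arXiv:2612.29199, 2026.

[14] P. Panteleev and G. Kalachev, "Quantum LDPC codes with almost linear minimum distance," arXiv:2012.04068, 2020.

[15] A. Erschler, "On isoperimetric profiles of finitely generated groups," *Geom. Dedicata*, vol. 100, 2003.

[16] L. Bartholdi, "Amenability of groups is characterized by Myhill's theorem," with an appendix by D. Kielak, arXiv:1605.09133, 2016.

[17] D. Divsalar, S. Dolinar, C. R. Jones, and K. Andrews, "Capacity-approaching protograph codes," *IEEE J. Sel. Areas Commun.*, vol. 27, no. 6, 2009.

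[18] R. Asvadi, A. H. Banihashemi, and M. Ahmadian-Attari, "Lowering the error floor of LDPC codes using cyclic liftings," arXiv:1002.4311, 2010.

[19] M. Alekhnovich and A. A. Razborov, "Lower bounds for polynomial calculus: Non-binomial case," *Proc. IEEE FOCS*, 2001.

[20] G. Keller, "Amenable groups and varieties of groups," *Illinois J. Math.*, vol. 16, 1972.

[21] A. Lubotzky and B. Weiss, "Groups and expanders," in *Expanding Graphs*, DIMACS Series, vol. 10, AMS, 1993.
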